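# Cooperative Data Exchange with a Prescribed Vandermonde Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Gastpar proposed to solve cooperative data exchange by row-reducing a Vandermonde matrix. We ask how well this works when the matrix is fixed before the packet distribution is known. Suppose that the number $N$ of nodes is fixed, and that each node holds each of the $K$ packets independently with a fixed probability, conditioned on every packet being held somewhere. We prove that *every* Vandermonde matrix with distinct points, over any field, attains exactly the minimum number of transmissions with probability $1-O(K^{-1/(N-1)}\log^2K)$. The same holds for a deterministic distribution satisfying two regularity conditions, after a random relabeling of the packets. In the worst case, a prescribed matrix loses a factor of exactly $2-2/N$. We also prove a converse to the GM-MDS theorem: a balanced $(d,K)$-Basis is attained by every Vandermonde matrix over an algebraically closed field if and only if its supports can be merged two at a time.

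**Index Terms.** Cooperative data exchange, Reed–Solomon codes, GM-MDS theorem, reduced bases.

## I. Introduction

In cooperative data exchange (CDE), $N$ nodes each start with part of a file of $K$ packets, and they broadcast linear combinations until all of them know the file [1]. Over large fields, the least number $R^*$ of broadcasts is the value of an integer program that can be solved in polynomial time [2], [3].

Li and Gastpar [4] described optimal schemes with a useful extra property. With $d=K-R^*$, every broadcast combines $d+1$ packets, and any listener who holds any $d$ packets can decode. To obtain the coefficients, they apply row operations to a Vandermonde matrix, with no condition on its points beyond the maximum distance separable (MDS) property [4, Sec. V]. Each desired row can indeed be produced in this way, but the resulting rows may be dependent.

The known remedy is to choose the points to suit the packet distribution. We study the construction as proposed, with the points given in advance. When does it work for all points? How much can it lose? Does an arbitrary fixed matrix work for a typical distribution?

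### A. Main Contributions

1. For fixed $N$ and independent random packet distributions, every Vandermonde matrix is exactly optimal with probability tending to one as $K\to\infty$ (Theorem 4). The error bound is uniform over fields and points, and the points may exhaust the field. This follows from a result on random relabelings of deterministic distributions that have a well-separated bottleneck partition and two frequent nested packet types (Theorem 3).
2. We characterize the balanced $(d,K)$-Bases attained by every MDS code. Every other basis fails for some Vandermonde matrix in each characteristic (Theorem 1).
3. A prescribed Vandermonde matrix never needs more than $(2-2/N)R^*$ transmissions, and this bound is attained for every $N\ge 2$ (Theorem 2).

### B. Further Related Work

Reed–Solomon codes were applied to CDE in [5]. The GM-MDS theorem, conjectured in [6] and proved in [7], [8], gives suitable points for any admissible support pattern over fields of size at least $K+R-1$, where $R$ is the dimension. Those points depend on the pattern. A code that works for all patterns is a higher-order MDS code [11], and at constant rate it needs an exponentially large field [12]. Results on randomly punctured Reed–Solomon codes [13], [14] draw the points from a set larger than the code length. Theorems 3 and 4 allow no choice of the evaluation set, use no spare field elements, and lose no rate.

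Greaves and Syatriadi [9, Thm. 2.5] found a family of patterns that work for all distinct points. They gave an example outside that family and suggested studying when the GM-MDS determinant splits into linear factors. For rows of minimum weight, Theorem 1 determines when it is a product of differences of the points. For $d=2$, the existence of failing points also follows from the theory of hypertrees [10].

Our proofs borrow the following tools:

- Lovett's theorem, and his device of identifying two points [7];
- reduced polynomial bases and their updates [15], [16];
- a partition argument of Chen and Zhang [17];
- an exponential potential of the kind used in load balancing [18].

### C. Organization

Section II sets up the model. Section III states the four theorems and proves all but Theorem 3. Section IV translates CDE into polynomial interpolation. Section V proves Theorem 3 from a result established in the Appendix. Section VI lists what remains open.

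## II. System Model and Definitions

Let $N\ge2$. Node $u\in[N]$ holds the packets indexed by $X_u\subseteq[K]$. Write $X_B=\bigcup_{u\in B}X_u$, and assume $X_{[N]}=[K]$. The *type* of packet $j$ is $T_j=\{u:j\in X_u\}$, and $E=(T_1,\dots,T_K)$ is the packet distribution.

The optimum $R^*=R^*(E)$ is the minimum of $\sum_u r_u$ over nonnegative integers satisfying
$$\sum_{u\notin B}r_u\ge K-|X_B|,\qquad \emptyset\ne B\subsetneq[N].\tag{1}$$
It is a lower bound on the number of transmissions over every field [2].

For a partition $\mathcal P$ of $[N]$ with at least two blocks, let $\mathcal P(T)$ be the set of blocks that meet $T$, and put
$$I_{\mathcal P}=\frac1{|\mathcal P|-1}\sum_{j=1}^K\bigl(|\mathcal P(T_j)|-1\bigr).$$
Summing (1) over the blocks gives
$$\sum_{B\in\mathcal P}(K-|X_B|)\le(|\mathcal P|-1)R^*,\qquad\text{and hence}\qquad R^*\ge K-\lfloor I_{\mathcal P}\rfloor.\tag{2}$$

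Throughout, $\theta=(\theta_1,\dots,\theta_K)$ consists of distinct elements of a field $\mathbb F$. Let $\mathcal C_R(\theta)$ be the row space of the Vandermonde matrix $(\theta_j^{\,i})_{0\le i<R,\ j\in[K]}$. For a linear code $\mathcal C$, let $\mathcal C[X]$ be the subcode supported in $X$. If $\mathcal C$ is MDS of dimension $K-d$, then $\dim\mathcal C[X]=\max\{|X|-d,0\}$.

**Definition 1.** An MDS code $\mathcal C$ of length $K$ and dimension $R=K-d$ *solves* $E$ if $|X_u|\ge d$ for all $u$ and $\sum_u\mathcal C[X_u]=\mathcal C$. Let $R_\theta(E)$ be the least $R\in\{0,\dots,K\}$ for which $\mathcal C_R(\theta)$ solves $E$.

If $\mathcal C$ solves $E$, then the nodes can broadcast a basis of $\mathcal C$, and anyone holding $d$ packets can decode. Thus $R_\theta(E)\ge R^*(E)$. Each $\mathcal C[X_u]$ is spanned by words of weight $d+1$, so the broadcasts can be chosen to have that weight, as in [4].

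**Definition 2.** Following [4], a *balanced $(d,K)$-Basis*, for $0\le d<K$, is a family of $(d+1)$-sets $Z_1,\dots,Z_{K-d}\subseteq[K]$ such that
$$\Bigl|\bigcup_{i\in A}Z_i\Bigr|\ge d+|A|\qquad\text{for all nonempty }A\subseteq[K-d].\tag{3}$$
An MDS code of length $K$ and dimension $K-d$ has, up to scaling, one word with support $Z_i$. The code *attains* the basis if these $K-d$ words are independent.

**Definition 3.** A *merge* replaces two sets having at least $d$ common elements by their union. A basis is *mergeable* if merges can reduce it to a single set.

**Example 1.** Let $N=3$ and $K=6$, and let node $u$ miss packets $2u-1$ and $2u$. Then $R^*=3$, and $X_1,X_2,X_3$ form a balanced $(3,6)$-Basis that admits no merge. Take $\theta=(1,-1,2,-2,3,-3)$ in $\mathbb F_7$. The three available words of $\mathcal C_3(\theta)$ are the evaluations of $x^2-1$, $x^2-4$ and $x^2-2$, which are dependent. Hence $R_\theta(E)>R^*(E)$.

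**Lemma 1.** *If $\mathcal C$ is MDS of dimension $K-d$ and $|X\cap Y|\ge d$, then $\mathcal C[X]+\mathcal C[Y]=\mathcal C[X\cup Y]$.*

*Proof.* The left side is contained in the right side. Its dimension is $(|X|-d)+(|Y|-d)-(|X\cap Y|-d)=|X\cup Y|-d$. ∎

## III. Main Results

We begin with the bases for which the choice of points is irrelevant.

**Theorem 1.** *Let $\mathbb F$ be any algebraically closed field. For a balanced $(d,K)$-Basis, the following are equivalent:*

- *(a) it is mergeable;*
- *(b) every MDS code of length $K$ and dimension $K-d$, over every field, attains it;*
- *(c) $\mathcal C_{K-d}(\theta)$ attains it for every $\theta\in\mathbb F^K$ with distinct entries.*

We use the following form of Lovett's theorem [7, Thm. 1.7]. Let $p_1,\dots,p_m$ be products of factors $x-z_j$, where the $z_j$ are indeterminates and only one specified factor may occur with exponent above one. Suppose that $\deg p_a=r-r_a$ with $r_a\ge1$, and that
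$$\sum_{a\in A}r_a+\deg\gcd(p_a:a\in A)\le r\qquad\text{for all nonempty }A\subseteq[m].\tag{4}$$
Then the polynomials $x^ip_a$, for $a\in[m]$ and $0\le i<r_a$, are independent over $\mathbb F_q(z)$ for every finite field $\mathbb F_q$.

*Proof of Theorem 1.* Lemma 1 gives (a)⇒(b), and (b)⇒(c) is immediate.

For (c)⇒(a), merge until no merge is possible, and suppose that at least two sets remain. By (3) and induction, a set formed from $s$ original sets has exactly $d+s$ elements. Call a subfamily of the remaining sets *tight* if its union has $d+s$ elements, where $s$ is the total number of original sets in it. The whole family is tight.

Choose an inclusion-minimal tight subfamily $Y_1,\dots,Y_m$ subject to $m\ge2$. Write $|Y_a|=d+r_a$, $r=\sum_a r_a$ and $Y=\bigcup_aY_a$, so that $|Y|=d+r$. Put
$$p_a=\prod_{j\in Y\setminus Y_a}(x-z_j).$$
The $r$ polynomials $x^ip_a$ with $0\le i<r_a$ have degree less than $r$. Let $\Delta\in\mathbb Z[z]$ be the determinant of their coefficients. We establish two facts about $\Delta$.

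*First, $\Delta$ vanishes identically when $z_j=0$ for all $j\in Y_1$.* No merge is possible, so $|Y_1\setminus Y_a|\ge r_1+1$ for $a\ge2$. The $r-r_1$ polynomials with $a\ge2$ therefore become divisible by $x^{r_1+1}$. They lie in a space of dimension $r-r_1-1$.

*Second, for distinct $j,l\in Y_1$, the substitution $z_j=z_l$ leaves $\Delta$ nonzero over every field.* We check (4) after the substitution.

- For $|A|=1$, it holds with equality.
- For $1<|A|<m$, minimality gives strict inequality before the substitution. The substitution raises the degree of the gcd by at most one, because exponent two occurs only if both factors were already common.
- For $A=[m]$, the gcd remains $1$, since $p_1$ contains neither factor.

Lovett's theorem shows that the substituted determinant is nonzero modulo every prime, which proves the second fact.

Suppose that $\Delta$ has no zero in $\mathbb F^Y$ with distinct coordinates. By the Nullstellensatz, it is a nonzero constant times a product of differences $z_j-z_l$. By the second fact, no factor has both indices in $Y_1$. This contradicts the first fact.

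Take a zero with distinct coordinates and extend it to $\theta$. The words of $\mathcal C_{K-d}(\theta)$ supported in $Y_a$ are the evaluations of $g\,p_a\prod_{j\notin Y}(x-\theta_j)$ with $\deg g<r_a$. Over all $a$, these span a space of dimension less than $r$. That space contains $r$ of the words prescribed by the basis, so (c) fails. ∎

**Remark 1.** The proof shows that merges may be made in any order, so the criterion can be tested in polynomial time. Taking $\mathbb F=\overline{\mathbb F}_p$ shows that a non-mergeable basis fails over some finite field of each characteristic $p$.

The next theorem measures the worst possible failure.

**Theorem 2.** *Every MDS code of length $K$ and dimension $R\ge\lfloor(2-2/N)R^*\rfloor$ solves $E$. In particular,*
$$R_\theta(E)\le(2-2/N)\,R^*(E).$$
*For every $N\ge2$, there are arbitrarily large $K$ and pairs $(E,\theta)$ for which equality holds.*

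*Proof.* Put $d=K-R$. Since $R\ge R^*$, every node holds at least $d$ packets. Starting from singletons, maintain a partition whose blocks $B$ satisfy $\mathcal C[X_B]\subseteq\sum_u\mathcal C[X_u]$.

If there are $b\ge2$ blocks, then by (2) two of them satisfy
$$(K-|X_B|)+(K-|X_{B'}|)\le\lfloor2(b-1)R^*/b\rfloor\le R.$$
Hence $|X_B\cap X_{B'}|\ge d$, and Lemma 1 lets us join them. Eventually one block remains, so $\mathcal C$ solves $E$.

For equality, let $m$ be a multiple of $N-1$, let $K=Nm$, and let $\theta$ consist of $K$ distinct $K$-th roots of unity. The map $x\mapsto x^m$ takes $N$ values $c_1,\dots,c_N$ on these points, each $m$ times. Let node $u$ miss exactly the packets with $\theta_j^m=c_u$. Only singletons give nontrivial constraints in (1), so $R^*=Nm/(N-1)$.

If $R<m$, the nodes hold fewer than $K-R$ packets. If $m\le R<2m$, all available words come from polynomials $(x^m-c_u)g$ with $\deg g<R-m$. These span at most $2(R-m)<R$ dimensions. Thus $R_\theta(E)\ge2m=(2-2/N)R^*$. ∎

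This loss comes from an alignment between the points and the packet distribution. Our main result shows that, under the following conditions, such alignments are rare for every set of points.

**Definition 4.** For $\eta>0$, a distribution $E$ is *$\eta$-regular* if some partition $\mathcal P^*$ with at least two blocks has both of these properties:

- (R1) Every other partition $\mathcal P$ with at least two blocks satisfies $I_{\mathcal P}\ge I_{\mathcal P^*}+\eta K$.
- (R2) There are nonempty sets of blocks $\tau\subset\tau'$, with $|\tau'|=|\tau|+1$, each of which equals $\mathcal P^*(T_j)$ for at least $\eta K$ packets $j$.

**Theorem 3.** *For every $N\ge2$ and $\eta>0$ there is a constant $C$ with the following property. Let $K\ge2$, let $E$ be $\eta$-regular, and let $\theta$ be a uniformly random ordering of any $K$ distinct elements of any field. Then*
$$\Pr[R_\theta(E)\ne R^*(E)]\le C\,K^{-1/(N-1)}\log^2K.$$

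The proof is in Section V. When the distribution is itself random, no reordering is needed.

**Theorem 4.** *Fix $N\ge2$ and one of the following laws for a packet type:*

- *(i) each node holds the packet independently with probability $p\in(0,1)$, conditioned on the type being nonempty;*
- *(ii) the same with probabilities $(p_1,\dots,p_N)\in(0,1)^N$ outside a certain proper algebraic subset;*
- *(iii) $N\ge4$, and law (i) conditioned on $2\le|T|\le N-1$, which is the normalization of [4].*

*If $T_1,\dots,T_K$ are independent with this law, then, uniformly over all fields and all fixed $\theta$,*
$$\Pr[R_\theta(E)\ne R^*(E)]=O\bigl(K^{-1/(N-1)}\log^2K\bigr).$$

*Proof.* We first show that $\mathbb E I_{\mathcal P}$ has a unique minimizer.

For (i) and (iii), take $\mathcal P$ with $2\le b\le N-1$ blocks. Let $\phi(t)$ be the mean of $|\mathcal P(T)|-1$ over $t$-subsets $T$. This function is concave, since the chance that the next random node enters a new block does not increase with $t$. As $\phi(1)=0$ and $\phi(N)=b-1$,
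$$\frac{\phi(t)}{b-1}\ge\frac{t-1}{N-1}.$$
The inequality is strict for $t=2$. Indeed, every node has at least $b-1$ nodes outside its block, and some node has at least $b$. The law is symmetric and gives positive mass to pairs, so the partition into singletons is the unique minimizer.

For (ii), put $y_u=1-p_u$. Up to a positive factor independent of $\mathcal P$, the mean $\mathbb EI_{\mathcal P}$ equals
$$\frac1{|\mathcal P|-1}\Bigl(\sum_{B\in\mathcal P}\Bigl(1-\prod_{u\in B}y_u\Bigr)-1+\prod_{u\in[N]}y_u\Bigr).$$
The monomials identify the blocks, so different partitions give different polynomials. We exclude the algebraic set on which two of them agree.

In all three cases, some pair $\tau\subset\tau'$ as in (R2) has positive probabilities. In (iii), one may use the types $\{1,2\}$ and $\{1,2,3\}$. By Hoeffding's inequality, $E$ is $\eta$-regular for a fixed $\eta>0$, except with exponentially small probability. The law of $E$ is invariant under permutations of the packets, so Theorem 3 gives the claim. ∎

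**Example 1 revisited.** The basis is not mergeable, and the chosen points attain the bound $R_\theta(E)=4$ of Theorem 2. Exchanging $\theta_2$ and $\theta_3$ gives the polynomials $x^2-3x+2$, $x^2+3x+2$ and $x^2-2$. These are independent over $\mathbb F_7$, so the same six points now achieve $R^*=3$.

## IV. Interpolation Modules

Call a tuple $(f_1,\dots,f_N)$ of polynomials *consistent* if $f_u(\theta_j)=f_v(\theta_j)$ whenever $u,v\in T_j$. The following duality is standard in the study of higher-order MDS codes.

**Lemma 2.** *Let $0\le d\le K$. If every consistent tuple of degree less than $d$ has $f_1=\dots=f_N$, then $\mathcal C=\mathcal C_{K-d}(\theta)$ solves $E$.*

*Proof.* If $|X_u|<d$, then taking $f_u=\prod_{j\in X_u}(x-\theta_j)$ and all other entries zero contradicts the hypothesis.

There are nonzero constants $\kappa_j$ such that $\mathcal C^\perp=\{(\kappa_jf(\theta_j))_j:\deg f<d\}$. Let $y$ be orthogonal to every $\mathcal C[X_u]$. On each $X_u$, it agrees with a word of $\mathcal C^\perp$, say the one given by $f_u$. These polynomials are consistent, hence equal, so $y\in\mathcal C^\perp$. Therefore $\sum_u\mathcal C[X_u]=\mathcal C$. ∎

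For subspaces $L,U$ of a vector space, put $c_L(U)=\dim U-\dim(U\cap L)$. For a finite set $\Omega$, let $W_\Omega$ be $\mathbb F^\Omega$ modulo the constant vectors. For $T\subseteq\Omega$, let $L(T)\subseteq W_\Omega$ consist of the classes that are constant on $T$. Its codimension is $(|T|-1)^+$.

**Lemma 3** (cf. [17]). *For every subspace $U\subseteq W_\Omega$ of dimension $\rho\ge1$, there is a partition $\mathcal Q$ of $\Omega$ into $\rho+1$ blocks such that $c_{L(T)}(U)\ge(|\mathcal Q(T)|-1)^+$ for all $T\subseteq\Omega$.*

*Proof.* Fix $u_0\in\Omega$, and define $\xi_u\in U^*$ by $\xi_u(w)=w_u-w_{u_0}$. For nonempty $T$, the number $c_{L(T)}(U)$ is the affine dimension of $\{\xi_u:u\in T\}$.

Choose a basis $\xi_{u_1},\dots,\xi_{u_\rho}$ of $U^*$. Place $u$ in block $i$, where $i\in\{0,\dots,\rho\}$ is least with $\xi_u\in\operatorname{span}(\xi_{u_1},\dots,\xi_{u_i})$. Points taken from distinct blocks are affinely independent. ∎

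Now let $W$ be any $\mathbb F$-space of dimension $n\ge1$, with subspaces $L_1,\dots,L_K$. Define
$$\mathcal M_k=\{f\in W[x]:f(\theta_j)\in L_j\text{ for }j\le k\},\qquad S_k=\sum_{j\le k}\operatorname{codim}L_j.$$

Let $\mathcal S$ be an $s$-dimensional $\mathbb F(x)$-subspace of $W(x)=\mathbb F(x)\otimes W$. Then $\mathcal M_k\cap\mathcal S$ is a free $\mathbb F[x]$-module of rank $s$. It has a *reduced basis*, meaning a basis whose leading coefficient vectors are independent. The degrees $e_1\le\dots\le e_s$ of such a basis depend only on the module, and $e_1$ is the least degree of a nonzero element [15]. We call them the degrees of the module.

**Lemma 4** (cf. [16]). *Let $k<K$, and let $b_1,\dots,b_s$ be a reduced basis of $\mathcal M_k\cap\mathcal S$ with degrees $e_1\le\dots\le e_s$. Put $L=L_{k+1}$ and*
$$U_i=\operatorname{span}\bigl(b_1(\theta_{k+1}),\dots,b_i(\theta_{k+1})\bigr).$$
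*Then $\dim U_i=i$. Up to order, the degrees of $\mathcal M_{k+1}\cap\mathcal S$ are $e_i+\chi_i$, where*
$$\chi_i=c_L(U_i)-c_L(U_{i-1})\in\{0,1\}.$$
*In particular, the degrees of $\mathcal M_k$ sum to $S_k$ for every $k\le K$.*

*Proof.* Suppose that a constant combination $\sum_i a_ib_i$ vanishes at $\theta_{k+1}$. Since the points are distinct, its quotient by $x-\theta_{k+1}$ still lies in the module. As the $b_i$ form a basis, all $a_i$ are zero. Thus $\dim U_i=i$.

If $\chi_i=1$, set $b_i'=(x-\theta_{k+1})b_i$. Otherwise, obtain $b_i'$ by subtracting from $b_i$ a constant combination of $b_1,\dots,b_{i-1}$ so that $b_i'(\theta_{k+1})\in L$. The leading coefficients remain independent, and $\deg b_i'=e_i+\chi_i$.

The $b_i'$ lie in $\mathcal M_{k+1}\cap\mathcal S$. They generate a submodule of $\mathcal M_k\cap\mathcal S$ of $\mathbb F$-codimension $\sum_i\chi_i=c_L(U_s)$. This is also the codimension of $\mathcal M_{k+1}\cap\mathcal S$, so they form a basis of it. The last assertion follows by induction with $\mathcal S=W(x)$. ∎

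**Lemma 5.** *Let $L_1,\dots,L_K$ be independent copies of a random subspace $L$ with finitely many values, and let $0<\gamma\le1$.*

*(a) If $\beta\ge0$ and $\mathbb Ec_L(U)\ge\beta\dim U$ for all $U\subseteq W$, then*
$$\Pr[e_1(\mathcal M_K)\le(\beta-\gamma)K]\le n\exp(-\gamma^2K/2).$$

*(b) Put $\alpha=\mathbb E[\operatorname{codim}L]/n$, and suppose that $\mathbb Ec_L(U)\ge(\alpha+\gamma)\dim U$ for all $U\ne W$. With $\lambda=\gamma/2$, define*
$$\Psi_k(\mathcal S)=\sum_i\exp\bigl(\lambda(S_k/n-e_i)\bigr),$$
*where the $e_i$ are the degrees of $\mathcal M_k\cap\mathcal S$. Then $\mathbb E\Psi_k(W(x))\le2n$ for all $k$. For $0\ne\mathcal S\ne W(x)$,*
$$\mathbb E[\Psi_{k+1}(\mathcal S)\mid L_1,\dots,L_k]\le(1-\lambda^2)\Psi_k(\mathcal S).\tag{5}$$

*Proof.* Condition on $L_1,\dots,L_k$, which fixes the spaces $U_i$ of Lemma 4. For weights $w_1\ge\dots\ge w_s\ge w_{s+1}=0$, summation by parts gives
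$$\sum_iw_i\,\mathbb E\chi_i=\sum_i(w_i-w_{i+1})\,\mathbb Ec_L(U_i).\tag{6}$$

(a) Take $\mathcal S=W(x)$ and $w_i=\exp(-\gamma e_i)$. By (6), one step multiplies $\sum_iw_i$ in expectation by at most
$$1-(1-\exp(-\gamma))\beta\le\exp(-\gamma\beta+\gamma^2/2),$$
where we used $\beta\le1$. The initial sum is $n$, and Markov's inequality gives the claim.

(b) Let $w_i$ be the terms of $\Psi=\Psi_k(\mathcal S)$. Each is multiplied by $\exp(\lambda\zeta_i)$, where $\zeta_i=(\operatorname{codim}L_{k+1})/n-\chi_i\in[-1,1]$. Since $\exp(\lambda\zeta_i)\le1+\lambda\zeta_i+\lambda^2$, the new conditional mean is at most
$$(1+\lambda\alpha+\lambda^2)\Psi-\lambda\sum_iw_i\,\mathbb E\chi_i.$$

If $s<n$, then (6) is at least $(\alpha+\gamma)\Psi$, which proves (5).

If $s=n$, then (6) is at least $(\alpha+\gamma)\Psi-\gamma nw_n$. Here $w_n\le1$, because $e_n\ge S_k/n$. The new mean is therefore at most $(1-\lambda^2)\Psi+2\lambda^2n$. Induction from $\Psi_0=n$ gives the bound $2n$. ∎

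We will also apply these estimates to random rearrangements. Suppose that a list of length $K$ has at most $t$ distinct entries. Then $K$ independent uniform draws from it reproduce its multiplicities with probability at least $(K+1)^{-t}$ [19, Thm. 11.1.4]. Conditioned on this, they form a uniform rearrangement. Hence, for every event $\mathcal A$,
$$\Pr_{\text{rearrangement}}[\mathcal A]\le(K+1)^t\Pr_{\text{independent}}[\mathcal A].\tag{7}$$

## V. Random Relabeling

Lemma 5 keeps the degrees near their average. Exact optimality requires more, and the next theorem shows that they usually differ by at most one.

**Theorem 5.** *Fix $n,t\ge1$ and $\eta>0$. Let $\Lambda_1,\dots,\Lambda_K$ be subspaces of an $n$-dimensional space $W$, taking at most $t$ distinct values, and put $S=\sum_j\operatorname{codim}\Lambda_j$. Suppose that*
$$\sum_jc_{\Lambda_j}(U)\ge(S/n+\eta K)\dim U\qquad\text{for all }U\ne W.\tag{8}$$
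*Suppose also that two subspaces $H'\subset H$ with $\dim H/H'=1$ each occur at least $\eta K$ times.*

*If $L_1,\dots,L_K$ is a uniformly random rearrangement of the list, then the degrees of $\mathcal M_K$ satisfy $e_n-e_1\le1$ with probability $1-O(K^{-1/n}\log^2K)$. The implied constant depends only on $n,t,\eta$.*

The proof is in the Appendix. In outline, we relax $O(\log K)$ constraints from $H'$ to $H$ and then restore them at random positions. Each restoration raises the smallest degree, unless a vector of that degree already satisfies the stronger constraint. Vectors that do so at many positions lie in polynomially many proper subspaces of $W(x)$, and (5) excludes all of these subspaces at once.

*Proof of Theorem 3.* Put $I^*=I_{\mathcal P^*}$, $n=|\mathcal P^*|-1$ and $d=\lfloor I^*\rfloor$. By (2) and Lemma 2, it suffices to show that every consistent tuple of degree less than $d$ is constant. We may fix the order of the points and rearrange the types instead.

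*Inside a block.* Let $B\in\mathcal P^*$ with $|B|\ge2$. Let $\mathcal Q$ be a partition of $B$ into $\rho+1\ge2$ parts, and let $\mathcal P$ be the resulting refinement of $\mathcal P^*$. By (R1),
$$\sum_j(|\mathcal Q(T_j\cap B)|-1)^+=(n+\rho)I_{\mathcal P}-nI^*\ge\rho(I^*+\eta K).$$
By Lemma 3, a uniform draw from the subspaces $L(T_j\cap B)\subseteq W_B$ satisfies Lemma 5(a) with $\beta=I^*/K+\eta$ and $\gamma=\eta$.

By (7), except with probability $(K+1)^{2^N}N\exp(-\eta^2K/2)$, the corresponding module has no nonzero element of degree at most $I^*$. In that case, every consistent tuple of degree less than $d$ is constant on $B$.

*Between blocks.* Take $\Omega=\mathcal P^*$, $W=W_\Omega$ and $\Lambda_j=L(\mathcal P^*(T_j))$. Then $S=nI^*$. For $0\ne U\ne W$, the partition given by Lemma 3 is a proper coarsening of $\mathcal P^*$ with at least two blocks. Thus (R1) gives (8). Condition (R2) supplies $H=L(\tau)$ and $H'=L(\tau')$.

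By Theorem 5, with probability $1-O(K^{-1/n}\log^2K)$ we have $e_1=\lfloor S/n\rfloor=d$. A consistent tuple of degree less than $d$ that is constant on each block then represents the zero element of this module, so it is constant.

A union bound over the blocks, together with $n\le N-1$, completes the proof. ∎

## VI. Conclusion

A prescribed Vandermonde matrix can lose a factor $2-2/N$, and the mergeable bases are exactly those attained for every choice of points. For a fixed number of nodes and the random distributions of Theorem 4, every such matrix is nevertheless optimal with probability tending to one.

We have not proved Theorem 3 without its regularity conditions. For example, three nodes with every packet held exactly twice do not satisfy (R2) for the partition into singletons. The best error exponent and the behavior for growing $N$ also remain open.

## Appendix: Proof of Theorem 5

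The case $n=1$ is trivial, so let $n\ge2$. For $f\in\mathcal M_k$, define its set of *coincidences*
$$J_k(f)=\{j\le k:\ L_j=H,\ f(\theta_j)\in H'\}.$$
We first prove a deterministic lemma, using a double count of Johnson-bound type.

**Lemma 6.** *Let $k\le K$, $D\ge1$ and $\varepsilon=3(nD/K)^{1/n}$. Call a nonzero $f\in\mathcal M_k$ heavy if $\deg f\le S_k/n+D$ and $|J_k(f)|\ge\varepsilon K$. The heavy vectors are covered by at most $(nK)^n$ nonzero proper $\mathbb F(x)$-subspaces of $W(x)$.*

*Proof.* We may assume $\varepsilon\le1$. Take $n$ heavy vectors that are independent over $\mathbb F(x)$. Their determinant is nonzero and has degree at most $S_k+nD$. For each $j\le k$, it vanishes at $\theta_j$ to order at least $\operatorname{codim}L_j$, and to one order more if $j$ is a common coincidence. So there are at most $nD$ common coincidences.

Say that a family is in *general position* if every subfamily of at most $n$ members is independent over $\mathbb F(x)$. Suppose that $M=\lceil2n/\varepsilon\rceil$ heavy vectors are in general position. For $j\in[K]$, let $y_j$ count those with a coincidence at $j$. The average of the $y_j$ is at least $\varepsilon M\ge2n$. By convexity,
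$$K(\varepsilon M/2)^n\le\sum_j\bigl((y_j-n)^+\bigr)^n\le n!\sum_j\binom{y_j}{n}\le n!\binom Mn nD\le M^n\,nD.$$
This contradicts the choice of $\varepsilon$.

A maximal family of heavy vectors in general position therefore has fewer than $2n/\varepsilon\le nK$ members. By maximality, every heavy vector lies in the span of at most $n-1$ of them. There are at most $(nK)^n$ such spans. ∎

*Proof of Theorem 5.* We may assume that $K$ is large. Put $\lambda=\eta/4$, $\delta=(K+1)^{-t-1}$, and
$$h=\frac1\lambda\ln\frac{2n}\delta,\qquad \ell=\lceil n^2h\rceil,\qquad m=\Bigl\lceil\frac1{\lambda^2}\Bigl(\lambda\ell+\ln\frac{2n^2(nK)^n}\delta\Bigr)\Bigr\rceil.$$
The numbers $h,\ell,m$ are $O(\log K)$. Let $D=\ell+m$, and let $\varepsilon$ be as in Lemma 6.

Form a *relaxed list* by replacing $\ell$ copies of $H'$ by $H$. Its total codimension is $S'=S-\ell$, and the left side of (8) falls by at most $\ell$. A uniform draw from the relaxed list therefore satisfies Lemma 5(b) with $\gamma=\eta/2$.

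*Step 1: two typical properties.* Let $L_1,\dots,L_K$ be independent draws from the relaxed list. We claim that each of the following fails with probability at most $\delta$:

- (A) $e_1(\mathcal M_K)>S_K/n-h$.
- (B) Every nonzero $f\in\mathcal M_K$ with $\deg f\le S_K/n+\ell$ has $|J_K(f)|<\varepsilon K+m$.

For (A), Lemma 5(b) and Markov's inequality bound the failure probability by $2n\exp(-\lambda h)=\delta$.

For (B), put $k=K-m$. Let $\mathcal F$ be a covering family from Lemma 6, chosen as a function of $L_1,\dots,L_k$. Every degree of $\mathcal M_k\cap\mathcal S$ is at least $e_1(\mathcal M_k)$, so $\Psi_k(\mathcal S)\le n\Psi_k(W(x))$. Applying (5) to the last $m$ draws gives
$$\mathbb E\sum_{\mathcal S\in\mathcal F}\Psi_K(\mathcal S)\le2n^2(nK)^n\exp(-\lambda^2m)\le\delta\exp(-\lambda\ell).$$

Since $S_K\le S_k+nm$, a vector violating (B) is heavy in $\mathcal M_k$. It therefore lies in some $\mathcal S\in\mathcal F$, and then $\Psi_K(\mathcal S)\ge\exp(-\lambda\ell)$. Markov's inequality proves the claim.

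By (7), a uniform rearrangement of the relaxed list satisfies (A) and (B), with $S_K=S'$, except with probability at most $2/(K+1)$.

*Step 2: restoring the constraints.* Start from a uniform rearrangement of the relaxed list. Repeat the following $\ell$ times: choose uniformly a position that currently carries $H$, and change it to $H'$. By symmetry, the result is a uniform rearrangement of the original list.

Before each change, take a reduced basis $b_1,\dots,b_n$ of the current module, sorted by degree. Call a change at position $j$ *good* if $b_1(\theta_j)\notin H'$. In that case, since $\dim H/H'=1$, there are scalars $a_i$ with $(b_i-a_ib_1)(\theta_j)\in H'$. The new module has codimension one in the old one, and
$$(x-\theta_j)b_1,\quad b_2-a_2b_1,\quad\dots,\quad b_n-a_nb_1$$
is a reduced basis of it. A good change thus raises a smallest degree by one and leaves the others unchanged.

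Condition on an initial arrangement satisfying (A) and (B), and suppose that all changes so far were good. The current $b_1$ lies in the initial module and has degree at most $S/n\le S'/n+\ell$. By (B), fewer than $\varepsilon K+m$ positions would give a change that is not good. At least $\eta K$ positions carry $H$. Hence all $\ell$ changes are good, except with probability at most
$$\frac{\ell(\varepsilon K+m)}{\eta K}=O(K^{-1/n}\log^2K).$$

*Step 3: the final degrees.* The initial degrees sum to $S'$. By (A), they satisfy $e_n<S'/n+(n-1)h$, so
$$\sum_i(e_n-e_i)<n^2h\le\ell.$$
After exactly $\sum_i(e_n-e_i)$ good changes, all degrees are equal. Every later good change keeps them within one of each other. ∎

## References

[1] S. El Rouayheb, A. Sprintson, and P. Sadeghi, "On coding for cooperative data exchange," arXiv:1002.1465.

[2] T. A. Courtade and R. D. Wesel, "Coded cooperative data exchange in multihop networks," *IEEE Trans. Inf. Theory*, vol. 60, no. 2, 2014.

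[3] N. Milosavljevic, S. Pawar, S. El Rouayheb, M. Gastpar, and K. Ramchandran, "Efficient algorithms for the data exchange problem," arXiv:1502.06149.

[4] S. Li and M. Gastpar, "Cooperative data exchange based on MDS codes," arXiv:1712.02306.

[5] M. Yan, A. Sprintson, and I. Zelenko, "Weakly secure data exchange with generalized Reed Solomon codes," *Proc. ISIT*, 2014.

[6] S. H. Dau, W. Song, and C. Yuen, "On the existence of MDS codes over small fields with constrained generator matrices," arXiv:1401.3807.

[7] S. Lovett, "MDS matrices over small fields: A proof of the GM-MDS conjecture," arXiv:1803.02523.

[8] H. Yildiz and B. Hassibi, "Optimum linear codes with support constraints over small fields," arXiv:1803.03752.

[9] G. Greaves and J. Syatriadi, "Reed-Solomon codes over small fields with constrained generator matrices," arXiv:1808.06306.

[10] A.-M. Castravet and J. Tevelev, "Hypertrees, projections, and moduli of stable rational curves," *J. Reine Angew. Math.*, vol. 675, 2013.

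[11] J. Brakensiek, S. Gopi, and V. Makam, "Generic Reed-Solomon codes achieve list-decoding capacity," arXiv:2206.05256.

[12] J. Brakensiek, M. Dhar, and S. Gopi, "Improved field size bounds for higher order MDS codes," arXiv:2212.11262.

[13] Z. Guo and Z. Zhang, "Randomly punctured Reed-Solomon codes achieve the list decoding capacity over polynomial-size alphabets," *Proc. FOCS*, 2023.

[14] O. Alrabiah, V. Guruswami, and R. Li, "Randomly punctured Reed–Solomon codes achieve list-decoding capacity over linear-sized fields," *Proc. STOC*, 2024.

[15] G. D. Forney, "Minimal bases of rational vector spaces, with applications to multivariable linear systems," *SIAM J. Control*, vol. 13, 1975.

[16] B. Beckermann and G. Labahn, "A uniform approach for the fast computation of matrix-type Padé approximants," *SIAM J. Matrix Anal. Appl.*, vol. 15, 1994.

[17] Y. Chen and Z. Zhang, "Explicit folded Reed-Solomon and multiplicity codes achieve relaxed generalized Singleton bounds," *Proc. STOC*, 2025.

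[18] Y. Peres, K. Talwar, and U. Wieder, "Graphical balanced allocations and the $(1+\beta)$-choice process," *Random Structures & Algorithms*, vol. 47, 2015.

[19] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.
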